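# Learning the Dynamics of Drifting Regression Coefficients at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in which the coefficient vector $\beta_t\in\mathbb R^d$ follows an unknown linear dynamical system. Each time step reveals one Gaussian covariate and one noisy scalar response. Existing guarantees for learning the transition matrix require strict stability and diverge as the memory $\tau$ of the system grows. For bounded transients and well-conditioned process noise, we determine the optimal trajectory length up to constant factors. Spectral-norm error $\alpha$ requires, and is achieved by,
$$T\asymp \frac{d\,\big(\sigma^2+d\min\{\tau,d\}\big)^2}{\alpha^2}$$
observations, where $\sigma^2$ is the variance of the response noise. For bounded $\sigma$, the sample complexity thus grows from $d^3$ to $d^5$ with the memory and then saturates, even if the system does not mix. Our estimator runs in polynomial time. It alternates between estimating moments around a prediction of the state and using those moments to improve the prediction. It also attains the rate $1/\sqrt T$ for every transition matrix of spectral radius at most one.

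## 1 Introduction

The relation between covariates and responses often changes while data are being collected. A classical remedy in econometrics and adaptive signal processing lets the regression coefficients follow a linear dynamical system [2, 3]. When its transition matrix is known, the Kalman filter tracks the coefficients. Otherwise the matrix must be learned from the regression data, although each coefficient vector is measured in only one direction before it changes.

Mania, Jadbabaie, Shah and Sra [1] gave a finite-sample guarantee for this problem by combining two least-squares estimates of second moments. Their bound is polynomial in the inverse failure probability and diverges as the spectral radius approaches one. It therefore excludes random-walk coefficients and undamped seasonal components. They note that the bound probably misses the right dependence on the dimension, the confidence and the noise. They also observe that marginal stability is no obstacle when the measurement map is fixed. This leaves two questions: what is the optimal rate, and is stability needed?

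Moment methods have also been analyzed for compressed independent vectors [4], and for stable autoregressions with compressed or missing observations [5, 6]. These works include lower bounds, and the $d^3$ scaling that we find for short memory is familiar from [4, 5]. They do not cover systems without mixing.

For fully observed states, least squares needs no mixing [7]. For a fixed partial observation map, one can subtract a linear combination of past outputs to remove the growing part of the state [8, 9]. We borrow the idea of subtracting a prediction. In our setting, however, the measurement direction changes at every step, so the right combination depends nonlinearly on the covariates and on the unknown matrix. We learn it in rounds, each of which halves an error parameter. This schedule resembles the recursive preconditioning of [10].

**Contributions:** We answer both questions.

- **An optimal estimator.** A polynomial-time procedure has error of order $(\sigma^2+d\min\{\tau,d\})\sqrt{d/T}$, with failure probability exponentially small in $d$ (Theorem 3.1). There are no logarithmic factors, and $\tau=\infty$ is allowed.
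- **A matching lower bound.** No estimator improves on this rate, for any dimension, memory or noise level (Theorem 3.2). Long memory does make the problem harder, but it increases the error by at most a factor of order $d$.
- **General marginal stability.** The rate $1/\sqrt T$ is attainable for every matrix of spectral radius at most one, including those with Jordan blocks on the unit circle (Theorem 3.4).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 proves them from five lemmas, whose proofs are in Appendix A.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_Q^2=v^\top Qv$, and $\|X\|_{L_u}=(\mathbb E|X|^u)^{1/u}$. Intervals of times contain only integers. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the parameters $M,\kappa$ below. Between matrices they refer to the semidefinite order.

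We use two facts without comment. First, $\mathbb P(|X|>e\|X\|_{L_u})\le e^{-u}$. Second, a centered Gaussian vector $g\in\mathbb R^d$ with covariance at most $aI$ satisfies $\big\|\|g\|^2\big\|_{L_u}\lesssim a(d+u)$.

## 2 Problem Formulation

We observe $(x_t,y_t)_{t=1}^T$ from
$$\beta_{t+1}=A\beta_t+w_t,\qquad y_t=x_t^\top\beta_t+z_t,\qquad \beta_0=0,\tag{1}$$
and wish to estimate $A\in\mathbb R^{d\times d}$.

**Assumption 1 (Covariates and noise).** The variables $x_t\sim\mathcal N(0,I)$, $w_t\sim\mathcal N(0,\Sigma)$ and $z_t\sim\mathcal N(0,\sigma_z^2)$ are all independent. Moreover, $I\preceq\Sigma\preceq\kappa I$ and $\sigma_z\le\sigma$.

**Assumption 2 (Bounded transients).** For some $M\ge1$ and $\rho\in(0,1]$, we have $\|A^k\|\le M\rho^k$ for all $k\ge0$.

The condition $\Sigma\succeq I$ fixes the scale. The learner knows the bounds $M,\kappa,\sigma,\rho$, but not $\Sigma$ or $\sigma_z$. The *memory* is $\tau=1/(1-\rho)$, with $\tau=\infty$ when $\rho=1$. An integer $s\ge\max\{d,20\}$ sets the confidence level. We put
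$$V=V_s=\sigma^2+s\min\{\tau,s\},\qquad \Gamma_k=\sum_{i<k}A^i(A^i)^\top,\qquad \bar\Gamma=\Gamma_{\lceil T/s\rceil}\succeq I.$$

### 2.1 Moment Estimation Around a Prediction

Let $b_t$ be a prediction of $\beta_t$. Define the residual $r_t=y_t-x_t^\top b_t$ and the corrected prediction $\hat\beta_t=b_t+r_tx_t$. For a set of times $\mathcal I$ and a lag $k\ge1$, let
$$\begin{aligned}
\hat S_0(\mathcal I)&=\frac1T\sum_{t\in\mathcal I}\Big[b_tb_t^\top+r_t(b_tx_t^\top+x_tb_t^\top)+\tfrac12r_t^2(x_tx_t^\top-I)\Big],\\
\hat S_k(\mathcal I)&=\frac1T\sum_{t\in\mathcal I}\hat\beta_{t+k}\hat\beta_t^\top .
\end{aligned}\tag{2}$$
Suppose that the predictions are computed from other observations. Given the states, these matrices are then unbiased for $S(\mathcal I)=T^{-1}\sum_{t\in\mathcal I}\beta_t\beta_t^\top$ and its lagged analogue. Better predictions reduce their variance. The final estimate is
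$$\hat A=\hat S_1(\mathcal I_*)\hat S_0(\mathcal I_*)^{-1}.\tag{3}$$
**If $\tau\le s$,** we take $b_t=0$ and $\mathcal I_*=[1,T-1]$.

### 2.2 Learning the Predictions

**If $\tau>s$,** we first learn a *model* $(B_1,\dots,B_n,Q)$. The matrix $B_k$ estimates $A^k$, and $Q\succ0$ measures the uncertainty. Fitting each power separately prevents errors from accumulating across lags.

Given a window length $h\le n$ and a set $\mathcal P$ of usable times, the model predicts as follows. For $t\le h$, set $b_t=0$. For $t>h$, let $a=t-h$ and $K=\{k\in[1,h]:a+k\in\mathcal P\}$, and set
$$b_t=B_h\hat v,\qquad \hat v=\arg\min_v\sum_{k\in K}\Big[(y_{a+k}-x_{a+k}^\top B_kv)^2+\|v\|_Q^2\Big].\tag{4}$$

The procedure uses a large constant $C_*=C_*(M,\kappa)$ and the parameters
$$\Lambda=\log T,\quad \varepsilon=\sqrt{s/T},\quad J=\lceil3\log_2T\rceil,\quad p=\frac1{6J},\quad q=s+\lceil2\Lambda\rceil,\quad n=\frac{40q}{p},\quad m=120s.$$

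1. **Split.** Assign each time independently to one class. The classes $\mathcal P_1,\mathcal E_1,\dots,\mathcal P_J,\mathcal E_J$ have probability $p$ each. The classes $\mathcal P_*,\mathcal E_*$ have probability $1/3$ each.
2. **Initialize.** Set $B_k=0$, $Q=M^2I$ and $\lambda_0=T^2$.
3. **Refine.** For $j=1,\dots,J$, compute (4) with $h=n$ and $\mathcal P=\mathcal P_j$. Let $\mathcal I_{j,k}=\{t\in[1,T-n]:t,t+k\in\mathcal E_j\}$, and update
$$\begin{aligned}
\eta_j&=C_*\Lambda^8\varepsilon\,\big(V\Lambda^3+\lambda_{j-1}s^{3/2}\Lambda\big),& R_k&=\hat S_0(\mathcal I_{j,k})+4\eta_jI,\\
B_k&=\hat S_k(\mathcal I_{j,k})R_k^{-1},& Q&=600M^2\eta_jR_1^{-1},\qquad \lambda_j=2400M^2\eta_j/p^2 .
\end{aligned}$$
4. **Output.** Compute (4) with $h=m$ and $\mathcal P=\mathcal P_*$. Return (3) with
$$\mathcal I_*=\big\{t\in[m+1,T-n-1]:\ t,t+1\in\mathcal E_*,\ |\mathcal P_*\cap[t+2-m,t-1]|\ge18s\big\}.$$

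If a matrix that must be inverted is not positive definite, return $0$. The procedure takes $O(Tsd^2\log^3T)$ arithmetic operations.

## 3 Main Results on Learning the Transition Matrix

### 3.1 Error Bounds

**Theorem 3.1 (Upper bound).** Suppose Assumptions 1 and 2 hold. There are $C=C(M,\kappa)$ and an absolute constant $C_0$ with the following property. If $T\ge CV_s^2s$, then with probability at least $1-C_0e^{-s}$,
$$\|\hat A-A\|\le CV_s\sqrt{\frac{s}{T\,\lambda_{\min}(\bar\Gamma)}}\le CV_s\sqrt{\frac sT}.$$

For failure probability $\delta$, take $s\asymp d+\log(1/\delta)$. The dependence on $1/\delta$ is then polylogarithmic, and it disappears for $\delta\ge e^{-d}$. The first inequality gives faster rates when every direction is strongly excited. For orthogonal $A$, for example, the error is of order $V_ss/T$.

The two regimes of $V_s$ have a simple interpretation. Without prediction, a response has variance up to order $\sigma^2+d\tau$. With prediction, only the noise from the last $O(d)$ steps remains, and the variance is of order $\sigma^2+d^2$.

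### 3.2 Lower Bound and Sample Complexity

Write $V_d=\sigma^2+d\min\{\tau,d\}$.

**Theorem 3.2 (Lower bound).** There is an absolute constant $c>0$ such that the following holds for all $d,T\ge1$, $\sigma\ge0$ and $\rho\in(0,1]$. Let $\Sigma=I$ and $\sigma_z=\sigma$ be known. For every estimator $\hat A$, there is an $A$ with $\|A\|\le\rho$ such that
$$\mathbb P\Big(\|\hat A-A\|\ge c\min\big\{\rho,\ V_d\sqrt{d/T}\big\}\Big)\ge\tfrac14 .$$

In the hard instances, half of the coordinates are slow and have known dynamics. They act as noise when one tries to learn the fast coordinates.

**Corollary 3.3 (Minimax rate).** The smallest error that can be guaranteed with probability $4/5$ under Assumptions 1 and 2 is of order
$$\min\Big\{\rho,\ \big(\sigma^2+d\min\{\tau,d\}\big)\sqrt{d/T}\Big\}.$$

*Proof.* Theorem 3.2 gives the lower bound. For the upper bound, use the better of two guarantees: the zero estimator has error at most $M\rho$, and Theorem 3.1 applies with $s=d+O(1)$. If the condition on $T$ in that theorem fails, the displayed minimum is already of order $\rho$. ∎

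For $\sigma^2\lesssim d$ and an accuracy $\alpha$ below a small multiple of $\rho$, the optimal trajectory length is as follows.

| Memory | Optimal $T$ |
|---|---|
| $\tau\asymp1$ | $d^3/\alpha^2$ |
| $1<\tau\le d$ | $d^3\tau^2/\alpha^2$ |
| $d\le\tau\le\infty$ | $d^5/\alpha^2$ |

### 3.3 General Marginally Stable Systems

Assumption 2 excludes polynomially growing powers, which occur in trend models. These affect the constants but not the rate in $T$.

**Theorem 3.4 (Spectral radius at most one).** Suppose Assumption 1 holds, $\|A\|\le M$, and the spectral radius of $A$ is at most one. There is $C'=C'(d,s,M,\kappa,\sigma)$ such that, for $T\ge C'$, the procedure of Section 2.2 with the tuning of Section 4.1.2 satisfies
$$\|\hat A-A\|\le C'\big/\sqrt{T\lambda_{\min}(\bar\Gamma)}$$
with probability at least $1-C_0e^{-s}$.

## 4 Proofs of Main Results

### 4.1 Upper Bounds

Define
$$\nu_{t,k}=\beta_{t+k}-A^k\beta_t,\qquad \ell_t=\beta_t^\top\bar\Gamma^{-1}\beta_t,\qquad W_k(\mathcal I)=\frac1T\sum_{t\in\mathcal I}\nu_{t,k}\beta_t^\top .$$
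For a sequence $c=(c_t)$, write
$$\Psi_u(c)=\big(\sqrt u\,\|c\|_2+u^2\|c\|_\infty\big)/T.$$
In the supporting results, $u\ge d$ is an integer. The first is a high-moment form of an argument of Sankar, Spielman and Teng [12].

**Lemma 4.1 (Gaussian rows with arbitrary means).** Let $g_1,\dots,g_N\in\mathbb R^d$ be independent Gaussian vectors with arbitrary means and covariances at least $P\succ0$. If $N\ge6u$, then $\sum_ig_ig_i^\top\succeq(N/\theta)P$ for a positive random variable $\theta$ with $\|\theta\|_{L_u}\le6e$.

**Lemma 4.2 (Heavy-tailed sums).** Let $X_t$ be independent centered $d\times d$ matrices. Suppose $\|v^\top X_tv'\|_{L_j}\le j^2c_t$ for all $j\ge1$ and all unit vectors $v,v'$. Then $\|T^{-1}\sum_tX_t\|\lesssim\Psi_u(c)$ with probability at least $1-e^{-u}$.

We also apply this lemma when $X_t$ depends on independent variables at the two times $t$ and $t+k$. Splitting the sum by the parity of $\lfloor t/k\rfloor$ gives two sums of independent terms. A similar combination of blocking and covering is used for lagged products of inputs in [11].

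**Lemma 4.3 (The hidden trajectory).** Let $\mathcal I\subseteq[1,T]$ be deterministic.

1. For $t\le T$, we have $\|\ell_t\|_{L_u}\lesssim u\min\{\tau,s\}$.
2. If $|\mathcal I|\ge T/100$ and $T\ge4800s$, then $S(\mathcal I)\gtrsim\bar\Gamma$ with probability at least $1-e^{-s}$.
3. Fix $Y>0$. Outside an event of probability $ke^{-u}$, the inequality $\sum_{t\le T}\ell_t\le Y$ implies $\|W_k(\mathcal I)\bar\Gamma^{-1/2}\|\lesssim k\sqrt{uY}/T$.

**Lemma 4.4 (Moment estimates).** Fix the states, the predictions, a set $\mathcal I$ and a lag $k\ge1$. The randomness is that of $(x_t,z_t)$ for $t\in\mathcal I\cup(\mathcal I+k)$. For $t\in\mathcal I$, let
$$U_t\ge\sigma^2+\|\beta_t-b_t\|^2+\|\beta_{t+k}-b_{t+k}\|^2+\|\nu_{t,k}\|^2 .$$
Omitting the argument $\mathcal I$, we can write
$$\hat S_0=S+H+H^\top+E,\qquad \hat S_k-A^k\hat S_0=W_k+H'+E',$$
where, with probability at least $1-6e^{-u}$,
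$$\|E\|+\|E'\|\lesssim\Psi_u(U),\qquad \|H\bar\Gamma^{-1/2}\|+\|H'\bar\Gamma^{-1/2}\|\lesssim\Psi_u\big((\sqrt{U_t\ell_t})_t\big).$$

**Lemma 4.5 (Prediction).** Fix the states, the set $K$, and a model with $(B_k-A^k)^\top(B_k-A^k)\preceq Q$ for all $k\le h$. If $|K|\ge18u$, then the prediction (4) satisfies
$$\big\|\|\beta_{a+h}-b_{a+h}\|^2\big\|_{L_u}\lesssim\sigma^2+\max_{k\le h}\|\nu_{a,k}\|^2+\|\beta_a\|_Q^2 .$$

The constants in Lemmas 4.4 and 4.5 depend on $A$ only polynomially, through $\|A^k\|$ and $\max_{k\le h}\|A^k\|$ respectively.

We also need one elementary inequality. For $P\succ0$ and symmetric $E$, the bound $2ab\le a^2/2+2b^2$ gives
$$\|HP^{-1/2}\|^2\le\eta,\ \ \|E\|\le\eta\quad\Longrightarrow\quad\pm(H+H^\top+E)\preceq P/2+3\eta I.\tag{5}$$

#### 4.1.1 Proof of Theorem 3.1

Steps 1–3 concern the case $\tau>s$. Then $V\ge s^2$ and $T\ge Cs^5$, so
$$\varepsilon s^2\le1,\qquad \varepsilon s^{3/2}\le T^{-1/10},\qquad q\lesssim s\Lambda,\qquad n\lesssim s\Lambda^2,\qquad p^{-1}\lesssim\Lambda.\tag{6}$$
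We choose $C_*$ first and $C$ last, so $T$ may be assumed larger than any constant. In particular, $m\le n\le T/8$. These steps discard $O(T^2)$ events of probability at most $e^{-q}\le e^{-s}T^{-2}$, and $O(1)$ events of probability at most $e^{-s}$.

**• Step 1) A good event for the states and classes.** Let $S=S([1,T-n])$. The classes are independent of the states. Lemma 4.3 and Gaussian tail bounds therefore give, for all $0\le t\le T$, $k\le n$ and $j\le J$,
$$S\gtrsim\bar\Gamma,\qquad \ell_t\lesssim s^2\Lambda,\qquad \|\nu_{t,k}\|^2\lesssim nq\lesssim s^2\Lambda^3,\qquad \|W_k(\mathcal I_{j,k})\bar\Gamma^{-1/2}\|\lesssim\Lambda^3\varepsilon s^2 .\tag{7}$$
Define the leverages $L_t=\beta_t^\top S^{-1}\beta_t$ for $t\in[1,T-n]$, and set $L_t=0$ for $t\le0$. They sum to $dT$, so
$$\max_tL_t\lesssim s^2\Lambda,\qquad \sum_tL_t^2\lesssim Ts^3\Lambda.\tag{8}$$

Now fix the states. Apply Lemma 4.2, with the parity split, to the matrices $(\mathbf 1\{t\in\mathcal I_{j,k}\}-p^2)S^{-1/2}\beta_t\beta_t^\top S^{-1/2}$. The resulting bound is of order $\Psi_q(L)\lesssim\Lambda^3T^{-1/10}$, and is at most $p^2/2$ for large $T$. Hence
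$$\tfrac12p^2S\preceq S(\mathcal I_{j,k})\preceq2p^2S\quad\text{for all }j,k.\tag{9}$$

Since $np=40q$, Chernoff's bound shows that any $n$ consecutive times contain at least $18q$ elements of each $\mathcal P_j$.

Finally, each $t\in[m+1,T-n-1]$ lies in $\mathcal I_*$ with probability at least $1/18$. Changing the class of one time changes $|\mathcal I_*|$ by at most $m$. By the bounded differences inequality, $|\mathcal I_*|\ge T/100$ except with probability $e^{-cT/m^2}\le e^{-s}$.

**• Step 2) One round.** Condition on states and classes that satisfy Step 1. The pairs $(x_t,z_t)$ remain independent with their original law. Call a model *$\lambda$-accurate* if
$$(B_k-A^k)^\top(B_k-A^k)\preceq Q\preceq\lambda S^{-1}\quad\text{for all }k\le n.$$
The initial model is $\lambda_0$-accurate, because $\|S\|\le\|\bar\Gamma\|\max_t\ell_t\lesssim Ts\Lambda$. We show that round $j$ turns a $\lambda_{j-1}$-accurate model into a $\lambda_j$-accurate one. Write $\lambda=\lambda_{j-1}$ and $\eta=\eta_j$.

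The old model does not use the data in $\mathcal P_j$. Lemma 4.5 with $u=q$, together with (7), gives
$$\sigma^2+\|\beta_t-b_t\|^2\lesssim V\Lambda^3+\lambda L_{t-n}\quad\text{for all }t\le T.$$
For $t\le n$, this follows directly from $\beta_t=\nu_{0,t}$.

The predictions do not use the data in $\mathcal E_j$, so Lemma 4.4 applies to each $\mathcal I_{j,k}$. Put $\bar U=V\Lambda^3+\lambda s^{3/2}\Lambda$. By (8), we may take $\sum_tU_t^2\lesssim T\bar U^2$ and $\max_tU_t\lesssim\sqrt s\,\bar U$. Using (6) and (7), we obtain
$$\|E\|+\|E'\|\lesssim\Lambda^2\varepsilon\bar U,\qquad \|H\bar\Gamma^{-1/2}\|+\|(W_k+H')\bar\Gamma^{-1/2}\|\lesssim\Lambda^3\varepsilon s\sqrt{\bar U}.$$
Let $P_k=S(\mathcal I_{j,k})$, so that $P_k\gtrsim\Lambda^{-2}\bar\Gamma$. Recall that $\varepsilon s^2\le1$ and $\eta=C_*\Lambda^8\varepsilon\bar U$. For large enough $C_*$,
$$\|E\|,\ \ \|E'\|,\ \ \|HP_k^{-1/2}\|^2,\ \ \|(W_k+H')P_k^{-1/2}\|^2\ \le\ \eta .$$
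Inequality (5) now gives
$$\tfrac12P_k+\eta I\preceq R_k\preceq\tfrac32P_k+7\eta I.$$
Since $(B_k-A^k)R_k=W_k+H'+E'-4\eta A^k$, it follows that
$$\|(B_k-A^k)R_k^{1/2}\|\le\sqrt{2\eta}+(1+4M)\sqrt\eta\le7M\sqrt\eta .$$
By (9), we have $R_k\succeq p^2S/4+\eta I$ and $R_1\preceq3p^2S+7\eta I\preceq12R_k$. Therefore
$$(B_k-A^k)^\top(B_k-A^k)\preceq49M^2\eta R_k^{-1}\preceq600M^2\eta R_1^{-1}=Q\preceq\lambda_jS^{-1},$$
as required.

**• Step 3) Convergence of the rounds.** The definition of $\lambda_j$ and (6) give
$$\lambda_j\lesssim\Lambda^{13}\varepsilon V+\Lambda^{11}T^{-1/10}\lambda_{j-1}.$$
For large $T$, the coefficient of $\lambda_{j-1}$, including the hidden constant, is at most $1/2$. Since $2^{-J}\lambda_0\le1/T$, we conclude that
$$\lambda_J\lesssim\Lambda^{13}\varepsilon V,\qquad\text{and hence}\qquad \lambda_Js^{3/2}\Lambda\lesssim\Lambda^{14}T^{-1/10}V\lesssim V.\tag{10}$$
The factor $T^{-1/10}$ has absorbed all the logarithms.

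**• Step 4) The final prediction errors.** We now treat both cases. For $t\in\mathcal I_*$, set
$$U_t=\sigma^2+\|\beta_t-b_t\|^2+\|\beta_{t+1}-b_{t+1}\|^2+\|w_t\|^2+\ell_t .$$
We claim that, with probability $1-O(e^{-s})$,
$$\Psi_s(U)\lesssim\varepsilon V.\tag{11}$$
For any collection of at most $T$ nonnegative variables $X_t$, Minkowski's and Markov's inequalities give
$$\sum_tX_t^2\le e^2\sum_t\|X_t\|_{L_s}^2,\qquad \max_tX_t\le eT^{1/s}\max_t\|X_t\|_{L_s}\tag{12}$$
with probability at least $1-2e^{-s}$. No independence is needed.

Suppose first that $\tau\le s$. Then $b_t=0$ and $\operatorname{Cov}(\beta_t)\lesssim\tau I$, so $\|U_t\|_{L_s}\lesssim V$. Since $T\ge s^3$, we have $s^2T^{1/s}\lesssim\sqrt{sT}$. Thus (12) implies (11).

Suppose next that $\tau>s$. Let $D_a=\max_{k\le m}\|\nu_{a,k}\|^2$, so that $\|D_a\|_{L_s}\lesssim m^{1/s}ms\lesssim s^2$. Put
$$Z_t=\sigma^2+D_{t-m}+D_{t+1-m}+\|w_t\|^2+\ell_t,\qquad Z_t'=\lambda_J(L_{t-m}+L_{t+1-m}).$$
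Under the unconditioned law of the states, $\|Z_t\|_{L_s}\lesssim V$. Apply (12) to $Z$, and apply (8) and (10) to $Z'$. This gives
$$\sum_t(Z_t+Z_t')^2\lesssim TV^2,\qquad \max_t(Z_t+Z_t')\lesssim T^{1/s}\sqrt s\,V.$$
Condition on the states, the classes and the final model. Lemma 4.5 with $u=s$ bounds the conditional $L_s$ norm of $U_t$ by a constant times $Z_t+Z_t'$. A second use of (12) yields
$$\sum_tU_t^2\lesssim TV^2,\qquad\max_tU_t\lesssim T^{2/s}\sqrt s\,V.$$
Since $s\ge20$ and $s\le T^{1/5}$, we have $s^2T^{2/s}\le\sqrt T$. This proves (11).

**• Step 5) The final estimate.** Let $P=S(\mathcal I_*)$. By Lemma 4.3, with probability at least $1-3e^{-s}$,
$$P\gtrsim\bar\Gamma,\qquad \sum_{t\le T}\ell_t\lesssim TV,\qquad \|W_1(\mathcal I_*)\bar\Gamma^{-1/2}\|\lesssim\varepsilon\sqrt V.$$
The predictions do not use the data in $\mathcal I_*\cup(\mathcal I_*+1)$. Apply Lemma 4.4 with $k=1$ and $u=s$. Since $\sqrt{U_t\ell_t}\le U_t$, (11) gives
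$$\|E\|+\|E'\|+\|HP^{-1/2}\|+\|(W_1+H')P^{-1/2}\|\lesssim\varepsilon V.$$
We have $\varepsilon V\le C^{-1/2}$ and $P\gtrsim I$. For large $C$, (5) therefore implies $\hat S_0\succeq P/4$. Finally, $\hat A-A=(W_1+H'+E')\hat S_0^{-1}$, so
$$\|\hat A-A\|\lesssim\varepsilon V\big(\|P^{1/2}\hat S_0^{-1}\|+\|\hat S_0^{-1}\|\big)\lesssim\frac{\varepsilon V}{\sqrt{\lambda_{\min}(\bar\Gamma)}}.\qquad∎$$

#### 4.1.2 Proof of Theorem 3.4

In this proof, constants may depend on $d,s,M,\kappa,\sigma$. We write $\operatorname{polylog}T$ for a quantity bounded by $C\Lambda^C$.

**• Step 1) Two substitutes for Assumption 2.** We claim that
$$\|A^k\|\le C_1(1+k)^{d-1},\qquad \Gamma_{2k}\lesssim\Gamma_k.\tag{13}$$
The Schur form of $A$ is a diagonal contraction plus a strictly triangular matrix of norm at most $M+1$. In the expansion of its $k$th power, every product with at least $d$ strictly triangular factors vanishes. This proves the first bound, and also the second when $k<d$.

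For $k\ge d$, let $j=\lfloor k/d\rfloor$. The Cayley–Hamilton theorem for $A^j$ gives $A^{dj}=\sum_{l<d}c_lA^{lj}$ with $\sum_lc_l^2\le4^d$. Hence, for $k\le i<k+j$,
$$\|(A^i)^\top v\|^2\le4^d\sum_{l<d}\|(A^{i-dj+lj})^\top v\|^2 .$$
As $(i,l)$ varies, the exponents on the right are distinct and lie in $[0,k-1]$. Thus $\Gamma_{k+j}\preceq(1+4^d)\Gamma_k$. Since $j\ge k/(2d)$, at most $2d$ iterations prove (13).

It follows that $A^k\Gamma_k(A^k)^\top\lesssim\Gamma_k$, and that Gramians with comparable indices are comparable. So the proofs of parts 1 and 2 of Lemma 4.3 apply, now with $\|\ell_t\|_{L_u}\lesssim u$. Part 3 holds with an extra factor $\max_{i<k}\|A^i\|$.

**• Step 2) The rounds.** Run Section 2.2 with $M$ replaced by $M_n=C_1(1+n)^{d-1}=\operatorname{polylog}T$, and with
$$\lambda_0=T^{2d},\qquad \eta_j=T^{-1/3}(1+\lambda_{j-1}).$$
In Step 1 of Section 4.1.1, the quantities $\ell_t$, $L_t$, $\|\nu_{t,k}\|^2$ and $\sqrt T\|W_k\bar\Gamma^{-1/2}\|$ are now $\operatorname{polylog}T$. In particular, (9) still holds. The initial model is $\lambda_0$-accurate, since $\|S\|\le T^{2d-1}\operatorname{polylog}T$.

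In Step 2 of that proof, we may take $U_t\le(1+\lambda_{j-1})\operatorname{polylog}T$. The four error terms are then at most $T^{-1/2}(1+\lambda_{j-1})\operatorname{polylog}T\le\eta_j$, and the remaining algebra is unchanged. For large $T$ we get $\lambda_j\le T^{-1/4}(1+\lambda_{j-1})$, and hence $\lambda_J\lesssim T^{-1/4}$.

**• Step 3) The output.** The final prediction involves only powers $A^k$ with $k\le m=120s$, and these are bounded by a constant. Thus $\|Z_t\|_{L_s}\lesssim1$ and $Z_t'\lesssim1$. Steps 4 and 5 of Section 4.1.1 apply with $V$ replaced by a constant. ∎

### 4.2 Lower Bound

#### 4.2.1 Proof of Theorem 3.2

All constants in this proof are absolute. Let two centered Gaussian laws have covariances $K,K'\succeq D=\operatorname{diag}(D_t)\succ0$, and put $\Delta=K-K'$. The sum of their two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(K^{-1}\Delta K'^{-1}\Delta)\le\tfrac12\operatorname{tr}(D^{-1}\Delta D^{-1}\Delta)=\tfrac12\sum_{t,t'}\frac{\Delta_{tt'}^2}{D_tD_{t'}}.\tag{14}$$
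Let $\alpha=c_1\min\{\rho,V_d\sqrt{d/T}\}$ for a small constant $c_1\le1/2$. We first assume $d\ge50$.

**• Step 1) The instances.** Split the coordinates into blocks of sizes $d_1=\lfloor d/2\rfloor$, $d_2=d-d_1-1$ and $1$. For a unit vector $v\in\mathbb R^{d_2}$, define $A_v$ by
$$\beta^{(1)}_{t+1}=\rho\beta^{(1)}_t+w^{(1)}_t,\qquad \beta^{(2)}_{t+1}=w^{(2)}_t,\qquad \beta^{(3)}_{t+1}=\alpha v^\top\beta^{(2)}_t+w^{(3)}_t .$$
Then $\|A_v\|=\rho$ and $\|A_v-A_{v'}\|=\alpha\|v-v'\|$.

Given the covariates, $y$ is centered Gaussian with some covariance $K_v$. The only state covariance that depends on $v$ is $\mathbb E[\beta^{(3)}_{t+1}\beta^{(2)}_t]=\alpha v$. So the only nonzero entries of $\Delta=K_v-K_{v'}$ are
$$\Delta_{t+1,t}=\Delta_{t,t+1}=\alpha\,x^{(3)}_{t+1}(v-v')^\top x^{(2)}_t,\qquad \mathbb E\Delta_{t+1,t}^2\le4\alpha^2 .$$

**• Step 2) The first block acts as noise.** Let $a\in\mathbb R^T$. For $t>T$, set $a_t=0$ and let $x_t$ be additional independent covariates. Define $g_j=\sum_{t>j}\rho^{t-j-1}a_tx_t^{(1)}$. Expanding the first block in its innovations gives
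$$a^\top K_va\ge\sigma^2\|a\|^2+\sum_{j\ge0}\|g_j\|^2 .$$
Let $k=\lceil\min\{\tau,d\}/40\rceil$. Bernoulli's inequality gives $\rho^{2(k-1)}\ge1/2$. Let $\mu_j$ be the smallest eigenvalue of the $k\times k$ Gram matrix of $x^{(1)}_{j+1},\dots,x^{(1)}_{j+k}$. Since
$$g_j-\rho^kg_{j+k}=\sum_{t=j+1}^{j+k}\rho^{t-j-1}a_tx_t^{(1)},$$
we have
$$4\sum_j\|g_j\|^2\ge\sum_j\|g_j-\rho^kg_{j+k}\|^2\ge\frac12\sum_j\mu_j\sum_{t=j+1}^{j+k}a_t^2 .$$
Therefore $K_v\succeq\operatorname{diag}(D_t)$ for every $v$, where
$$D_t=\sigma^2+\frac18\sum_{j=\max\{0,t-k\}}^{t-1}\mu_j .$$
Apply Lemma 4.1 to $d_1$ rows in dimension $k$, with $u=\max\{k,2\}$. It gives $\|1/\mu_j\|_{L_2}\lesssim1/d$. The inequality between harmonic and arithmetic means then yields
$$\|1/D_t\|_{L_2}\lesssim\big(\sigma^2+d\min\{t,k\}\big)^{-1}.$$

**• Step 3) Fano's inequality.** The matrices $D$ and $\Delta$ depend on different blocks of the covariates, so they are independent. By (14) and Cauchy–Schwarz, the laws $\mathbb P_v$ of the data satisfy
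$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\lesssim\alpha^2\sum_{t\le T}\big(\sigma^2+d\min\{t,k\}\big)^{-2}\lesssim\alpha^2\Big(\frac T{V_d^2}+\frac1{d^2}\Big)\lesssim c_1^2d .$$
The Varshamov–Gilbert bound provides at least $e^{d_2/8}$ unit vectors at pairwise distance at least one. Choose $c_1$ so that the divergences are at most $d_2/16$. Since $d_2\ge24$, Fano's inequality shows that every test among these instances errs with probability at least $1/4$ on one of them. An estimate with error below $\alpha/2$ identifies the instance, which proves the theorem for $d\ge50$.

**• Step 4) Small dimensions.** If $d<50$, then $V_d\asymp1+\sigma^2$. Compare $A=0$ with $A=\alpha e_1e_1^\top$. Revealing the states bounds the divergence from the first law to the second by $\alpha^2T/2$. If $\sigma>0$, then (14) with $D=\sigma^2I$ also bounds it by $O(\alpha^2T/\sigma^4)$, because $\sum_{t,t'}\mathbb E\Delta_{tt'}^2\lesssim\alpha^2T$. So the divergence is $O(\alpha^2T/V_d^2)$, which is at most $1/2$ for small $c_1$. Pinsker's inequality and the two-point testing bound complete the proof. ∎

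## 5 Conclusion and Discussion

We have determined the minimax rate for learning the dynamics of drifting regression coefficients, jointly in the dimension, the trajectory length, the response noise and the memory. A polynomial-time estimator attains it. Mixing is not needed, and the worst-case cost of memory saturates once the memory reaches the dimension.

Some questions remain. Our bound is sharp for failure probabilities down to $e^{-d}$, but we do not claim that its power of $\log(1/\delta)$ is optimal below that level. We have not optimized the numerical constants or the dependence on $M$ and $\kappa$, and Theorem 3.4 makes no claim of optimality in $d$. The proofs also use Gaussian covariates and noise. Extending them to other designs, and to explosive systems, would be of interest.

## A Proofs of Supporting Results

### A.1 Proof of Lemma 4.1

We may assume $P=I$. The matrix $G$ with rows $g_i^\top$ has the law of a standard Gaussian matrix plus an independent matrix. Condition on the latter.

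For a fixed unit vector $v$, the number $1/(v^\top(G^\top G)^{-1}v)$ is the squared distance from $Gv$ to the subspace $G(v^\perp)$. This subspace has dimension $d-1$ and is independent of $Gv$. Given the subspace, the squared distance is noncentral chi-squared with $N-d+1$ degrees of freedom. It is therefore stochastically larger than the central variable, and
$$\mathbb E\big(v^\top(G^\top G)^{-1}v\big)^u\le\prod_{i=1}^u\frac1{N-d+1-2i}\le(2/N)^u .$$

Let $g\sim\mathcal N(0,I_d)$ be independent of $G$. Let $\lambda$ be the smallest eigenvalue of $G^\top G$, with unit eigenvector $v_0$. Then $g^\top(G^\top G)^{-1}g\ge(g^\top v_0)^2/\lambda$. Taking $u$th moments gives
$$(2u-1)!!\ \mathbb E\lambda^{-u}\le(2/N)^u\,\mathbb E\|g\|^{2u}\le(6u/N)^u .$$
Since $(2u-1)!!\ge(u/e)^u$, the variable $\theta=N/\lambda$ satisfies $\|\theta\|_{L_u}\le6e$. ∎

### A.2 Proof of Lemma 4.2

We use the following case of [13, Theorem 3.1]. If $Y_t$ are independent and centered, with $\|Y_t\|_{L_j}\le j^2c_t$ for all $j\ge1$, then for an absolute constant $C$ and all $x\ge0$,
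$$\mathbb P\Big(\Big|\sum_tY_t\Big|>C\big(\sqrt x\|c\|_2+x^2\|c\|_\infty\big)\Big)\le2e^{-x}.$$
Apply this with $x=7u$ to $Y_t=v^\top X_tv'$, for all $v,v'$ in a $1/4$-net of the unit sphere with at most $9^d$ points. The spectral norm is at most twice the maximum over the net, and $2\cdot81^de^{-7u}\le e^{-u}$. ∎

### A.3 Proof of Lemma 4.3

Powers of $A$ commute, so $A^j\Gamma_k(A^j)^\top\preceq M^2\Gamma_k$ for all $j,k$. Consequently, $\Gamma_{ik}\preceq iM^2\Gamma_k$.

*Part 1.* We have $\Gamma_T\preceq sM^2\bar\Gamma$, and also $\Gamma_T\preceq M^2\tau I\preceq M^2\tau\bar\Gamma$. The claim follows from $\operatorname{Cov}(\beta_t)\preceq\kappa\Gamma_T$.

*Part 2.* Let $k=\lfloor T/(4800s)\rfloor$, so that $\Gamma_k\gtrsim\bar\Gamma$. The set $\mathcal I\cap[k,T]$ has at least $T/200$ elements. Split it into residue classes modulo $2k$, and discard the classes with fewer than $T/(800k)$ elements. The remaining classes have sizes $N_i\ge6s$ and total size $N\ge T/400$.

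Fix a remaining class, with residue $i$. Condition on the states at all times congruent to $i+k$ modulo $2k$, continuing the chain beyond $T$. By the Markov property, the states in the class become independent Gaussian vectors. Their precision matrix is
$$\Omega^{-1}+(A^k)^\top\Omega^{-1}A^k,\qquad \Omega=\sum_{j<k}A^j\Sigma(A^j)^\top\succeq\Gamma_k .$$
Since $\|\Gamma_k^{-1/2}A^k\Gamma_k^{1/2}\|\le M$, this precision is at most $(1+M^2)\Gamma_k^{-1}$.

By Lemma 4.1, the Gram matrix of the class is at least $N_i\Gamma_k/((1+M^2)\theta_i)$, where $\|\theta_i\|_{L_s}\le6e$. Put $\bar\theta=\sum_iN_i\theta_i/N$. Jensen's inequality gives $\sum_iN_i/\theta_i\ge N/\bar\theta$, and Minkowski's inequality gives $\|\bar\theta\|_{L_s}\le6e$. Markov's inequality finishes the proof.

*Part 3.* We have $\nu_{t,k}=\sum_{i<k}A^{k-1-i}w_{t+i}$. Fix $i$ and unit vectors $v,v'$. The sum
$$\sum_{t\in\mathcal I}(v^\top w_{t+i})(\beta_t^\top\bar\Gamma^{-1/2}v')$$
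is a martingale with conditionally Gaussian increments, whose conditional variances are at most $\kappa\ell_t$. By the exponential martingale bound, the probability that it exceeds $\sqrt{2\kappa Yx}$ in absolute value while $\sum_t\ell_t\le Y$ is at most $2e^{-x}$. Take $x=7u$, use the net from A.2, and sum over $i<k$. ∎

### A.4 Proof of Lemma 4.4

Let $\tilde\beta_t=\beta_t-b_t$, and define
$$\xi_t=r_tx_t-\tilde\beta_t,\qquad \Xi_t=\tfrac12r_t^2(x_tx_t^\top-I)-\tilde\beta_t\tilde\beta_t^\top-\tilde\beta_t\xi_t^\top-\xi_t\tilde\beta_t^\top .$$
Since $r_t=x_t^\top\tilde\beta_t+z_t$, the Gaussian moment formulas give $\mathbb E[r_tx_t]=\tilde\beta_t$ and $\mathbb E[r_t^2(x_tx_t^\top-I)]=2\tilde\beta_t\tilde\beta_t^\top$. Hence $\xi_t$ and $\Xi_t$ are centered.

We have $\hat\beta_t=\beta_t+\xi_t$, and the summand of $\hat S_0$ equals $\beta_t\beta_t^\top+\xi_t\beta_t^\top+\beta_t\xi_t^\top+\Xi_t$. The two identities therefore hold with
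$$H=\frac1T\sum_{t\in\mathcal I}\xi_t\beta_t^\top,\qquad H'=\frac1T\sum_{t\in\mathcal I}\xi_{t+k}\beta_t^\top-A^kH,$$
$$E=\frac1T\sum_{t\in\mathcal I}\Xi_t,\qquad E'=\frac1T\sum_{t\in\mathcal I}\big(\nu_{t,k}\xi_t^\top+\xi_{t+k}\xi_t^\top\big)-A^kE .$$
For unit vectors $v,v'$ and $j\ge1$, Hölder's inequality gives
$$\|v^\top\xi_t\|_{L_j}+\|v^\top\xi_{t+k}\|_{L_j}\lesssim j\sqrt{U_t},\qquad \|v^\top\Xi_tv'\|_{L_j}\lesssim j^2U_t .$$
Apply Lemma 4.2 with $c_t\asymp\sqrt{U_t\ell_t}$ to the two sums in $H$ and $H'$, multiplied on the right by $\bar\Gamma^{-1/2}$. Apply it with $c_t\asymp U_t$ to the sums of $\Xi_t$ and of $\nu_{t,k}\xi_t^\top$, and to the two parity classes of the sum of $\xi_{t+k}\xi_t^\top$. These six applications prove the lemma. ∎

### A.5 Proof of Lemma 4.5

Let $N=|K|$, and let $Z$ be the right-hand side of the claimed bound. The vectors $\zeta_k=\beta_{a+k}-B_k\beta_a$ satisfy
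$$\|\zeta_k\|^2\le2\|\nu_{a,k}\|^2+2\|\beta_a\|_Q^2\le2Z.$$
Let $f$ be the objective in (4). Its quadratic part has matrix
$$G=\sum_{k\in K}B_k^\top x_{a+k}x_{a+k}^\top B_k+NQ.$$
Since $f\ge0$ and $\hat v$ minimizes $f$,
$$\|\beta_a-\hat v\|_G^2\le f(\beta_a)=\sum_{k\in K}(x_{a+k}^\top\zeta_k+z_{a+k})^2+N\|\beta_a\|_Q^2 .$$
As $N\ge18u$, we have $\|f(\beta_a)\|_{L_{3u}}\lesssim NZ$.

It remains to compare $G$ with $P=B_h^\top B_h+Q$. For $k\le h$ and any $v$,
$$\|B_hv\|\le M\|A^kv\|+\|v\|_Q\le M\|B_kv\|+(M+1)\|v\|_Q ,$$
so $P\lesssim B_k^\top B_k+Q$. Introduce an independent standard Gaussian $N\times d$ matrix $X'$ with rows $x_k'$. The vectors $g_k=B_k^\top x_{a+k}+Q^{1/2}x_k'$ are independent and Gaussian, with covariances $B_k^\top B_k+Q\gtrsim P$. Lemma 4.1, applied with order $3u$, gives
$$\frac N\theta P\lesssim\sum_{k\in K}g_kg_k^\top\preceq2\Big(1+\frac{\|X'\|^2}N\Big)G,\qquad\|\theta\|_{L_{3u}}\le6e .$$
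Since $\beta_{a+h}-b_{a+h}=\zeta_h+B_h(\beta_a-\hat v)$, we obtain
$$\|\beta_{a+h}-b_{a+h}\|^2\lesssim Z+\theta\Big(1+\frac{\|X'\|^2}N\Big)\frac{f(\beta_a)}N .$$
The standard bound on the norm of a Gaussian matrix gives $\big\|\|X'\|^2\big\|_{L_{3u}}\lesssim N+d+u\lesssim N$. Hölder's inequality for the three random factors completes the proof. ∎
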